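# How Overflow Induces Occam's Razor: Typical Interpolating Networks in Saturating Arithmetic Do Not Pay for Their Width

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background.** Buzaglo et al. (2024) proved that a quantized neural network (NN), drawn uniformly among those that fit the training set, generalizes when the labels come from a narrow teacher. Their sample complexity bound still grows linearly with the student's width. In their model the weights have finitely many bits, but every sum is exact. **Contributions.** We ask what happens when the sums are quantized too, and find that the overflow rule decides the answer. If overflow *saturates*, the student's width disappears from the bound: at any depth, the student pays only for the teacher's architecture with three more neurons per layer. Moreover, the sampled NN typically agrees with one of its own narrow subnetworks on every input. If overflow *wraps around*, the same prior can predict at chance level until the number of samples is linear in the width. Finally, for two-layer NNs with small integer weights and a saturating register of range $A$, the worst sample complexity over all widths scales as $A^{2/3}$, and this exponent is optimal.

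## 1. Introduction

One explanation for the generalization of over-parameterized NNs is that most parameter settings which fit the data are good (Vallé-Pérez et al., 2019; Chiang et al., 2023). Buzaglo et al. (2024) made this a theorem for weights with $Q$ quantization levels. A uniformly random interpolator needs $O(-\log\tilde p)$ samples, where $\tilde p$ is the prior probability of computing the teacher's function. For a fully connected teacher and student with widths $d_l^\star$ and $d_l$, they showed

$$-\log\tilde p\le\sum_{l=1}^L d_l^\star(d_{l-1}+1)\log Q. \tag{1}$$

The student's width appears because each redundant neuron is disconnected separately. Their Appendix A describes an ideal parameterization without this cost: a bit string with an "END" marker, which makes all remaining bits irrelevant at once. NNs appear to have no such marker.

However, their model quantizes only the weights. A machine also accumulates each weighted sum in a finite register. *Does the way this register rounds affect the inductive bias of the uniform prior?* We show that it does, because a saturating register supplies the missing marker.

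**Contributions.** We keep the architecture and the prior, and vary only the arithmetic.

- In Section 3, sums are kept in the format of the weights and overflow saturates. For ReLU students of any width we prove
$$-\log\tilde p\le(1+3/d^\star_{\min})^2\,C^\star, \tag{2}$$
where $C^\star$ is the teacher's parameter count times $\log Q$, and $d^\star_{\min}$ is its smallest hidden width. No margin or distributional assumption is needed. Conversely, only functions of narrow NNs have large prior probability.
- In Section 4, overflow wraps around. On one-hot token inputs, at any fixed depth and for every teacher, predictions on unseen inputs are nearly coin flips until the sample size is linear in the width.
- In Section 5, the register saturates at a value $A$ much larger than the weights. For two layers we determine the optimal dependence on $A$, namely $A^{2/3}$. For a parity teacher, the sample complexity rises with the width, peaks near width $A^{4/3}$, and then falls.

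**Implications.** The quantity $C^\star$ is the counting bound for a learner who is told the teacher's architecture. By (2), an arbitrarily wide student nearly matches it with no regularization or architecture search. Bound (1) holds in every arithmetic, and Section 4 shows that no bound of that generality can avoid a term linear in the width.

## 2. Preliminaries

**Notation.** Logarithms are natural, $[m]=\{1,\dots,m\}$, and $\operatorname{sign}(0)=+1$. A fully connected NN has depth $L\ge2$, input dimension $d_0$, and widths $D=(d_1,\dots,d_L)$ with $d_L=1$. Its $M(D)=\sum_l d_l(d_{l-1}+1)$ parameters $\theta$ lie in a set $\mathcal Q\ni0$ of size $Q$. We write $D+r$ for $D$ with $r$ added to each hidden width. The activation $\sigma$ is the ReLU unless stated otherwise.

**Definition 2.1 (Arithmetic).** An arithmetic is a set $\mathcal R\supseteq\mathcal Q$ of register values, together with a rounding map $\rho$ into $\mathcal R$ that fixes every element of $\mathcal R$. A neuron with weights $\mathbf w$, bias $b$ and inputs $v_1,\dots,v_m$ computes
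$$s_0=0,\qquad s_j=\rho(s_{j-1}+w_jv_j),\qquad z=\rho(s_m+b).$$
It outputs $\sigma(z)$ in a hidden layer and $\operatorname{sign}(z)$ in the last layer. The arithmetic is:

- *exact* if $\rho$ is the identity on $\mathbb R$;
- *saturating* if $\mathcal R$ is finite and $\rho$ is nondecreasing;
- *wrap-around* if $\mathcal R=\mathcal Q=\{-\lfloor Q/2\rfloor,\dots,\lceil Q/2\rceil-1\}$, the inputs are integers, and $\rho$ is reduction modulo $Q$.

Clipped integer arithmetic is saturating. So is floating-point arithmetic in which overflow returns the extreme finite value, as IEEE 754 does when rounding toward zero.

**Data.** The training set $\mathcal S$ has $N$ i.i.d. inputs from a distribution $\mathcal D$. They are labeled by a teacher $h^\star$ with depth $L$, widths $D^\star\le D$ and parameters in $\mathcal Q$, evaluated in the student's arithmetic. We set $C^\star=M(D^\star)\log Q$ and $\mathcal L_{\mathcal D}(h)=\mathbb P_{x\sim\mathcal D}(h(x)\ne h^\star(x))$.

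**Posterior sampling.** The prior $\mathcal P$ is uniform on $\mathcal Q^{M(D)}$. The posterior $\mathcal P_{\mathcal S}$ is the prior conditioned on fitting $\mathcal S$, an event whose probability we denote by $\hat p_{\mathcal S}$. Let $\tilde p=\mathcal P(\mathcal L_{\mathcal D}(h_\theta)=0)$ and $\tilde C=-\log\tilde p$.

**Lemma 2.2 (cf. Buzaglo et al., 2024).** *If $N\ge(\tilde C+\log(1/\delta))/\varepsilon$, then $\mathcal L_{\mathcal D}(h)<\varepsilon$ with probability at least $1-\delta$ over $\mathcal S$ and $h\sim\mathcal P_{\mathcal S}$.*

Indeed, $\hat p_{\mathcal S}\ge\tilde p$ almost surely, and a fixed $h$ with error at least $\varepsilon$ fits $\mathcal S$ with probability at most $e^{-\varepsilon N}$. So the failure probability is at most $e^{-\varepsilon N}/\tilde p$.

**Token inputs.** Our lower bounds use the set $\mathcal X_{n,k}$ of concatenations of $k\ge2$ one-hot vectors of even length $n$. We identify it with $[n]^k$, and write $w_{t,j}$ for a first-layer neuron's weight on token $j$ in position $t$.

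Let $\tau(x)$ be the number of odd tokens in $x$. The *parity teacher* is
$$h^\star(x)=(-1)^{\tau(x)}=\operatorname{sign}\Big(-\sigma(\tau)-2\sum_{i=1}^{k-1}(-1)^i\sigma(\tau-i)\Big).$$
The weights $w_{t,j}=\mathbb I[j\text{ odd}]-\mathbb I[t\le i]$ compute $\tau-i$, and the factor $2$ is obtained by duplicating neurons. This teacher therefore has $2k-1$ hidden neurons and weights in $\{0,\pm1\}$. All its partial sums lie in $[-k,k]$, so it computes the same function in every arithmetic containing those integers.

## 3. Saturating Nets Sample Complexity

### 3.1 Main Results

**Definition 3.1 (Reset word).** A reset word of length $r$ is a sequence $(u_1,c_1),\dots,(u_r,c_r)\in\mathcal Q^2$ such that accumulating $u_1\sigma(c_1),\dots,u_r\sigma(c_r)$ takes every register value to $0$.

**Theorem 3.2 (Width-free bound).** *Fix any activation and any arithmetic that have a reset word of length $r$. For every teacher and every $D\ge D^\star$, a student drawn from $\mathcal P$ agrees with the teacher on all inputs with probability at least $Q^{-M(D^\star+r)}$.*

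**Corollary 3.3.** *Consider a saturating arithmetic with $\mathcal R=\mathcal Q$. Suppose that $\mathcal Q$ is symmetric and contains $1$, or that $\mathcal Q=\{-Q/2,\dots,Q/2-1\}$ with $Q\ge8$ a power of two. Then for every $D\ge D^\star$ and every $\mathcal D$,*
$$\tilde C\le M(D^\star+3)\log Q\le(1+3/d^\star_{\min})^2\,C^\star .$$

By Lemma 2.2, this gives a sample complexity independent of the student's widths.

**Proof idea.** Take a symmetric format with largest value $A$. Adding $A$ twice saturates the register, whatever it held, and subtracting $A$ then leaves exactly $0$. We place the teacher in the last neurons of each layer, preceded by three constant neurons that carry out these steps. Everything accumulated earlier is erased, so the earlier weights are free. The proofs for this section are in Appendix A.

**Remark 3.4 (Exact teachers).** Suppose an exactly evaluated teacher has integer parameters and inputs bounded by $q$, and all its widths, including $d_0$, are at most $w$. Its partial sums are bounded by $q(q(w+1))^L$. It is therefore unchanged in an integer format with $O(L\log(q(w+1)))$ bits, and Corollary 3.3 applies to students in that format.

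### 3.2 Typical Interpolators Are Narrow

Buzaglo et al. also ask whether posterior sampling favors sparse representations. Under saturation it does, and the sparse representation can be read off directly. Let $\theta|_m$ be the NN obtained by deleting all but the last $m$ neurons of each hidden layer.

In this subsection the arithmetic is saturating, $\mathcal R=\mathcal Q$ is symmetric and contains $1$, and $\rho$ is odd. Let $\mathcal X$ be any finite set of inputs, and put
$$A=\max\mathcal Q,\qquad \kappa=\frac{|\{w\in\mathcal Q:w\ge\sqrt A\}|}{Q},\qquad c=\frac{\kappa^4}{8},\qquad H=\log\frac{2L|\mathcal X|}{c}.$$
Always $\kappa\ge1/Q$. For integer grids $\kappa\ge1/5$, and for the usual floating-point formats $\kappa\approx1/8$. If $\mathcal X\subseteq\mathcal Q^{d_0}$, then $H=O(C^\star)$.

**Theorem 3.5 (Lossless pruning).** *For all widths $D$ and all $m\ge1$,*
$$\mathcal P\big(\exists x\in\mathcal X:\ h_\theta(x)\ne h_{\theta|_m}(x)\big)\le e^{H-cm}.$$

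**Corollary 3.6.**

1. *If $m\ge(\tilde C+H+\log(1/\delta))/c$, then for almost every $\mathcal S$, a sample $\theta\sim\mathcal P_{\mathcal S}$ agrees with $\theta|_m$ on all of $\mathcal X$ with probability at least $1-\delta$.*
2. *Let $\mathcal D$ have support $\mathcal X$, and let $\omega$ be the least $m$ such that a depth-$L$ NN with hidden widths at most $m$ computes $h^\star$ on $\mathcal X$. Then $\tilde C\ge c(\omega-1)-H$.*
3. *Let $L\ge3$, let the inputs lie in $\{0,1\}^{d_0}$, and let all hidden widths be equal. Allow an arbitrary labeling function. If posterior sampling from $N$ examples has error at most $\varepsilon$ with probability at least $1/2$, then some depth-$L$ NN of width $O(c^{-1}(Nd_0+d_0^2+L)\log Q)$ has error at most $\varepsilon$.*

By part 3, success with polynomially many samples requires an approximate teacher of polynomial width, however wide the student is.

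**Proof idea.** On a fixed input, two consecutive large products of equal sign erase the register. Such pairs occur at a constant rate, so a neuron is exponentially unlikely to remember anything from $m$ steps back.

## 4. Wrap-Around Nets Sample Complexity

Under wrap-around, each accumulation step permutes the register values, so there is no reset word. In fact, the prior then shows almost no preference among labelings of a small set of inputs. Let $\bar Q$ be the product of the distinct primes dividing $Q$.

**Theorem 4.1 (Linear lower bound).** *Consider wrap-around arithmetic with $Q\ge4k$, inputs in $\mathcal X_{n,k}$, and hidden widths at least $d$. Let $\lambda=(16k)^{-(k+1)}$. For every teacher, every training set $\mathcal S$ of size $N$, and every input $x\notin\mathcal S$,*
$$\mathcal P_{\mathcal S}\big(h_\theta(x)\ne h^\star(x)\big)\ge\frac{\lfloor Q/2\rfloor}{Q}-L(3\bar Q)^{N+1}e^{-\lambda d}.$$

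For a two's-complement format, the right side is $\tfrac12-L\,6^{N+1}e^{-\lambda d}$. With uniform inputs and fixed $k$ and $L$, reaching expected error $1/4$ then takes $\Omega(\min\{d,n^k\})$ samples, even for a constant teacher.

**Proof idea.** Fix $N+1$ inputs. If one layer's activation vectors on them generate the group $\mathbb Z_Q^{N+1}$, then the next layer's pre-activations are exactly uniform on that group. A $k$-fold difference isolates the kink of the ReLU at a single input, and shows that the first layer fails to generate the group only with exponentially small probability. See Appendix B.

## 5. Wide-Register Nets Sample Complexity

Registers often have more bits than the weights, which delays overflow and lengthens reset words. We now determine the price of these extra bits.

### 5.1 Main Results

In this section $L=2$, the hidden width is $d$, and $\mathcal Q=\{-q,\dots,q\}$. Inputs are integer vectors with $\|x\|_1\le k$. The register clips to $\{-A,\dots,A\}$, where $A\ge q(k+1)$. The positive constants $K,c_0,\varepsilon_0$ depend only on $q$ and $k$.

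A reset word now has length of order $A$, so Theorem 3.2 gives a bound linear in $A$. The true exponent is smaller.

**Theorem 5.1 (Upper bound).** *For every teacher of width $d^\star$, every $d\ge d^\star$, and every $\mathcal D$,*
$$\tilde C\le K\,C^\star\sqrt{\log(2d_0)}\;\min\{\sqrt d,\,A^{2/3}\}.$$

**Theorem 5.2 (Parity).** *Let $h^\star$ be the parity teacher, let $\mathcal D$ be uniform on $\mathcal X_{n,k}$, and let $\Lambda=\min\{n^k,\sqrt d,A^2/d\}$.*

1. *If $1\le N\le c_0\Lambda/\log n$, then $\mathcal P_{\mathcal S}(\mathcal L_{\mathcal D}(h_\theta)<\varepsilon_0)\le1/4$ for every $\mathcal S$.*
2. *If $\min\{d,A^2/\log n\}\ge KAn$, then $\tilde C\le Kn(A^2/d+\log n)$.*

**Corollary 5.3 (Two-thirds law).** *In Theorem 5.2, let $n$ be the least even integer with $n^k\ge A^{2/3}$, and let $d=\lceil A^\gamma\rceil$ for a fixed $\gamma>0$. Let $N^*$ be the least $N\ge1$ at which posterior sampling has error below $\varepsilon_0$ with probability at least $1/2$. As $A\to\infty$,*
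$$A^{E(\gamma)-o(1)}\le N^*\le A^{E(\gamma)+\frac{2}{3k}+o(1)},\qquad E(\gamma)=\max\big\{0,\min\{\gamma/2,\;2-\gamma\}\big\}.$$

Here $C^\star=O(A^{2/(3k)})$. The lower bound is Theorem 5.2(1). The upper bound follows from Lemma 2.2, using Theorem 5.1 for $\gamma\le4/3$ and Theorem 5.2(2) for $\gamma>4/3$.

Since $E(4/3)=2/3$ and $k$ is arbitrary, the exponent $2/3$ in Theorem 5.1 cannot be lowered, even if $C^\star$ is raised to any fixed power.

**Proof idea.** Slightly biasing $t$ random neurons creates a drift that carries the register to one end of its range and back to the middle. This approximate reset costs about $A^2/t$ in log-probability. It leaves noise of size $\sqrt t$, which $\sqrt t$ copies of the teacher overcome. The total $A^2/t+\sqrt t$ is smallest at $t\approx A^{4/3}$.

For the lower bound, fitting $N$ labels costs only $O(N\log n)$. Generalizing requires either an overflow, at cost about $A^2/d$, or a large deviation of the exact sums, at cost about $\min\{n^k,\sqrt d\}$. See Appendix C.

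### 5.2 Discussion: Comparing Arithmetics

A large enough register never overflows, so Section 5.1 also covers exact arithmetic. Fix $k$ and $q\ge2k$. The table gives the sample complexity of the parity task at a small constant error, up to factors depending on $q$ and $k$. The target function, architecture and weight distribution are the same in all rows.

| Arithmetic | Necessary | Sufficient |
|---|---|---|
| Saturating, $\mathcal R=\mathcal Q$ | – | $n$, at every width |
| Exact | $\min\{n^k,\sqrt d\}/\log n$ | $n\sqrt{d\log n}$ |
| Wrap-around | $\min\{n^k,d\}$ | $n+d$ |

The last entry is (1), which holds in any arithmetic because a zero weight leaves the register unchanged. A very wide student needs a sample nearly as large as the domain under exact arithmetic, and only its $k$-th root under saturation.

## 6. Related Work

**Random interpolating neural networks.** Our setting and Lemma 2.2 come from Buzaglo et al. (2024). Harel et al. (2024) treat label noise, and Madhow and Wang (2026) treat deep NNs with continuous weights. These guarantees all grow at least linearly with the student's width. Alexander et al. (2025) prove that width can hurt posterior sampling in matrix factorization.

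The closest width-independent result we know is by Vaintrob and Hänni (2026). They study a mean-field Gibbs posterior whose inverse temperature scales with the width, and obtain polynomial sample bounds and approximate compression, with exponents depending on the depth. Section 3 concerns the plain uniform interpolator. Its bound has leading term $C^\star$, and its compression is exact.

Rubin et al. (2025) lower bound sample complexity through the prior probability of accurate networks, which is also our strategy in Theorem 5.2(1). Repeating teacher neurons, as in Theorem 5.1, resembles their heuristic specialization patterns and the cloning of Vaintrob and Hänni.

**Finite-precision arithmetic.** Li et al. (2024) view rounded sequential addition as a monotone automaton, in order to bound the expressive power of transformers. We use the same viewpoint. Zombori et al. (2021) use the absorption of small summands by large ones to fool verifiers. Ni et al. (2021) and Colbert et al. (2023) train NNs to tolerate or avoid overflow. We know of no earlier result connecting the overflow rule to the generalization of typical interpolators.

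**Borrowed techniques.** Reset words are classical in automata theory (Černý, 1964). Theorem 3.5 uses the coalescence idea of Propp and Wilson (1996), and Lemma C.1 is an instance of Siegmund (1976) duality. The differencing in Appendix B is the cube argument of Babai et al. (1992), and the obstruction to parity in Appendix C is in the spirit of Minsky and Papert (1969).

## 7. Discussion

**Summary.** A uniform prior over quantized weights can induce an Occam's razor at the scale of the teacher, or almost no useful bias, depending on how sums overflow. Saturation lets a few parameters make arbitrarily many others irrelevant.

**Order of summation.** Our results concern sequential accumulation. They do not cover summation along a balanced tree, or arithmetic with infinities and NaNs. It would be interesting to know which summation orders admit a width-free bound.

**Scope.** The two-thirds law is proved only for two layers, and the constants in our lower bounds deteriorate quickly with $k$. Practical networks are usually scaled so that overflow is rare, and we do not claim that this mechanism explains their generalization.

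## A. Proofs for Saturating Nets (Section 3)

### A.1 Proof of Theorem 3.2 and Corollary 3.3

Call the last $d_l^\star$ neurons of layer $l$ *copies*. If a hidden layer has $d_l\ge d_l^\star+r$, call the $r$ neurons just before the copies *markers*. Otherwise the layer has no markers. We constrain only the incoming parameters of copies and markers, as follows.

- A copy takes the corresponding teacher neuron's bias, and its weights on the previous layer's copies (on the inputs, if $l=1$). The $i$-th marker has zero weights there, and bias $c_i$.
- For $l\ge2$, each copy and marker has weights $u_1,\dots,u_r$ on the markers of layer $l-1$. If that layer has no markers, it has fewer than $r$ non-copies, and the weights on these are zero.

This fixes at most $M(D^\star+r)$ parameters, so it has probability at least $Q^{-M(D^\star+r)}$.

We claim that on every input, each copy has its teacher value and the $i$-th marker outputs $\sigma(c_i)$. This is immediate for $l=1$. Assume it for layer $l-1$, and take a copy or marker in layer $l$. When its register reaches the copies of layer $l-1$, it holds $0$, because it has just received the reset word or has received only zeros. From there, a copy repeats the teacher's computation step by step, while a marker stays at $0$ and then adds $c_i$. This proves the claim and the theorem.

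For the corollary, let $\mathcal Q$ be symmetric with maximum $A$. For any $s\ge-A$, monotonicity gives $\rho(s+A)\ge0$, and hence $\rho(\rho(s+A)+A)=A$. So $(A,1),(A,1),(-A,1)$ is a reset word. In the two's-complement format, $(-Q/2,2),(Q/4,2)$ is one: it sends every value to $-Q/2$ and then to $0$. Finally, adding $3$ multiplies each hidden width by at most $1+3/d^\star_{\min}$. ∎

### A.2 Proof of Theorem 3.5

Fix an input $x$ and a retained neuron in a layer $l\ge2$ with $d_{l-1}>m$. Say that two consecutive positions *flush* this neuron if both products $w_jv_j$ are at least $A$, or both are at most $-A$. As in A.1, the register then equals $A$ or $-A$, respectively, whatever its earlier value.

Condition on the values of layer $l-2$. The neurons of layer $l-1$ are then independent. Negating such a neuron's weights negates its register, so before the bias is added the register is nonnegative with probability at least $1/2$. Independently, the bias is at least $\sqrt A$ with probability $\kappa$. By monotonicity, $v_j\ge\sqrt A$ with probability at least $\kappa/2$.

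Disjoint pairs of positions therefore flush independently, each with probability at least $2(\kappa^2/2)^2=\kappa^4/2$. The probability of no flush in the last $m$ positions is at most
$$\exp\big(-\lfloor m/2\rfloor\kappa^4/2\big)\le2e^{-2cm}.$$

Suppose every such retained neuron is flushed within its last $m$ positions. By induction over the layers, all retained neurons then have the same values in $\theta$ and in $\theta|_m$. There are at most $Lm$ of them. A union bound over neurons and inputs gives failure probability at most $2Lm|\mathcal X|e^{-2cm}\le e^{H-cm}$, using $me^{-cm}\le1/c$. ∎

### A.3 Proof of Corollary 3.6

Part 1 follows because conditioning on $\mathcal S$ multiplies probabilities by at most $1/\tilde p$.

Part 2 is trivial for $\omega=1$. Otherwise, any $\theta$ computing $h^\star$ on $\mathcal X$ differs from $\theta|_{\omega-1}$ somewhere on $\mathcal X$, so $\tilde p\le e^{H-c(\omega-1)}$.

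For part 3, choose $\mathcal S$ with $\mathcal P_{\mathcal S}(\mathcal L_{\mathcal D}\le\varepsilon)\ge1/2$. If the student's width is below $\max\{2d_0,N\}$, we are done. Otherwise, consider the following NN with widths $(2d_0,N,1,\dots,1)$.

The first layer computes every $x_i$ and $1-x_i$. For each distinct positive example, a second-layer neuron has bias $1$ and weight $-1$ on the literals which that example falsifies. By monotonicity, this neuron is the indicator of the example. The remaining layers sum these indicators, pass the sum forward, and subtract $1$ at the output.

This NN fits $\mathcal S$, so Theorem 3.2 gives $\hat p_{\mathcal S}\ge Q^{-O(Nd_0+d_0^2+L)}$. Take $\mathcal X=\{0,1\}^{d_0}$. For some $m$ of the stated order,
$$\mathcal P(\mathcal L_{\mathcal D}\le\varepsilon)\ge\hat p_{\mathcal S}/2>e^{H-cm}.$$
By Theorem 3.5, some $\theta$ with error at most $\varepsilon$ agrees with $\theta|_m$ on $\mathcal X$. ∎

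## B. Proof for Wrap-Around Nets (Section 4)

Let $V$ be the set consisting of the training inputs and the test input, so $|V|\le N+1$. Each hidden neuron has an activation vector $\phi\in\mathbb Z_Q^V$. Call a layer *full* if these vectors generate $\mathbb Z_Q^V$.

Every proper subgroup lies in a subgroup of prime index. So if a layer is not full, there are a prime $p\mid Q$ and a nonzero $\xi\in\mathbb F_p^V$ such that
$$F:=\sum_{x\in V}\xi_x\phi(x)\equiv0\pmod p$$
for all its neurons. There are at most $\sum_{p\mid Q}p^{|V|}\le\bar Q^{N+1}$ pairs $(p,\xi)$. Fix one, and fix $x\in V$ with $\xi_x\ne0$.

**Step 1: A first-layer neuron has $F\not\equiv0$ with probability at least $\lambda$.** Draw independent copies $w'_t$ of the weights $w_{t,x_t}$. For $T\subseteq[k]$, let $F_T$ be the value of $F$ after substituting $w'_t$ for $w_{t,x_t}$ for all $t\in T$. Each $F_T$ is distributed as $F$.

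Any other input differs from $x$ in some position $t$, so its activation does not involve $w_{t,x_t}$. It therefore cancels from the alternating sum, leaving
$$\sum_T(-1)^{|T|}F_T\equiv\xi_x\sum_T(-1)^{|T|}\sigma\Big(\rho\Big(z+\sum_{t\in T}g_t\Big)\Big)\pmod p. \tag{3}$$
Here $z=\rho(b+\sum_tw_{t,x_t})$ and $g_t=\rho(w_t'-w_{t,x_t})$ are independent and uniform on $\mathcal Q$.

Let $j=\lfloor Q/(4k)\rfloor\ge Q/(8k)$. Consider the event that $z\in[-j,-1]$, $p\nmid z$, and $g_t\in[j,2j-1]$ for all $t$. Its probability is at least $\frac12(j/Q)^{k+1}$. On this event, $z+\sum_{t\in T}g_t\in[0,Q/2-1]$ for every nonempty $T$. Thus $\sigma\circ\rho$ acts as the identity in (3), except at $T=\emptyset$, where it gives $0$.

Since $k\ge2$, the alternating sum of an affine function vanishes. So (3) equals $-\xi_xz\not\equiv0$, and one of the $2^k$ values $F_T$ is nonzero. Hence
$$\mathbb P(F\not\equiv0)\ge2^{-k-1}(8k)^{-k-1}=\lambda.$$

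**Step 2: Later layers.** Condition on the parameters up to a full layer. The map $\mathbf w\mapsto\sum_jw_j\phi_j$ is a surjective homomorphism onto $\mathbb Z_Q^V$. The pre-activation vectors of the next layer are therefore independent and uniform.

For $z$ uniform on $\mathcal Q$, at least $3/8$ of the values are positive, and at least half of those are not divisible by $p$. So $\mathbb P(\sigma(z)\equiv0\bmod p)$ lies in $[1/2,13/16]$, and no residue has probability above $13/16$. Conditioning on all coordinates except $x$ gives $\mathbb P(F\not\equiv0)\ge3/16\ge\lambda$.

**Step 3: The posterior.** By Steps 1 and 2 and a union bound, some hidden layer is not full with probability $\eta\le L\bar Q^{N+1}e^{-\lambda d}$. Given that all are full, the output labels on $V$ are independent, and each sign has probability at least $\pi=\lfloor Q/2\rfloor/Q\ge1/3$. Let $u\ge3^{-N}$ be the probability that such labels fit $\mathcal S$. The posterior probability of an error on the test input is at least
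$$\frac{(1-\eta)u\pi}{(1-\eta)u+\eta}\ge\pi\Big(1-\frac\eta u\Big)\ge\pi-3^N\eta .\qquad∎$$

## C. Proofs for Wide-Register Nets (Section 5)

### C.1 Setting and Technical Lemmas

Implicit constants depend only on $q$ and $k$. Let $\mathcal X$ be the support of $\mathcal D$, so $|\mathcal X|\le(2d_0+1)^k$, and put $\ell=\log(4|\mathcal X|)$.

The first layer never overflows. A hidden neuron with parameters $(\mathbf w,b)$ and outgoing weight $a$ sends the increment $X(x)=a\,\sigma(\mathbf w^\top x+b)$ to the output register. Under the prior,
$$\mathbb EX(x)=0,\qquad|X(x)|\le B:=q^2(k+1),\qquad\nu:=\mathbb Ea^2=q(q+1)/3\ge2q/3.$$

We use three standard facts.

**(F1)** (Hoeffding, 1963, maximal form.) For independent $Y_1,\dots,Y_T\in[-B,B]$,
$$\mathbb P\Big(\max_{j\le T}\Big|\sum_{i\le j}(Y_i-\mathbb EY_i)\Big|\ge z\Big)\le2e^{-z^2/(2TB^2)}.$$

**(F2)** (Cauchy–Schwarz.) If $\mu'$ has density $g$ with respect to $\mu$, then $\mu(\mathcal E)\ge\mu'(\mathcal E)^2/\mathbb E_\mu g^2$.

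**(F3)** (Talagrand's inequality; Klein and Rio, 2005, Theorems 1.1 and 1.2.) Let $Y=\sup_f\sum_jf(\psi_j)$, where the $\psi_j$ are i.i.d. and $f$ ranges over a countable family of centered functions bounded by $B'$. With $W=\sup_f\sum_j\mathbb Ef(\psi_j)^2$,
$$\mathbb P(|Y-\mathbb EY|\ge z)\le2\exp\Big(-\frac{z^2}{2W+4B'\,\mathbb EY+3B'z}\Big).$$

**Lemma C.1 (Reading the sum backward).** *Let $U_j$ be the exact sum of the last $j$ increments sent to the output register. If $U$ leaves $[-A,A)$, the label is $+1$ when its first exit is at the top, and $-1$ when it is at the bottom.*

*Proof.* For $\zeta\in(-A,A]$, we have $\rho(s+u)\ge\zeta$ if and only if $s\ge\zeta-u$. Apply this repeatedly, starting from $\zeta=0$. For every $j$ up to and including the first exit time, the final value is nonnegative if and only if the value $j$ steps earlier is at least $-U_j$. This always holds if $U_j\ge A$, and never holds if $U_j<-A$. ∎

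**Lemma C.2 (Steering).** *Let $\mathbf u_1,\dots,\mathbf u_p\in\mathbb R^{d_0+1}$ and let $t\ge5\max_i\|\mathbf u_i\|_1$ be a positive integer. Split $pt$ neurons into $p$ consecutive groups of size $t$. Let $\varphi_j(x)$ be the path that starts at $0$ and moves by $\mathbf u_i^\top(x,1)/t$ at each step of group $i$. With prior probability at least $\frac14\exp(-9\sum_i\|\mathbf u_i\|_2^2/t)$,*
$$\Big|\sum_{j'\le j}X_{j'}(x)-\varphi_j(x)\Big|<B\sqrt{2pt\ell}\qquad\text{for all }j\le pt,\ x\in\mathcal X.$$

*Proof.* Write $\bar{\mathbf w}=(\mathbf w,b)$ and $\bar x=(x,1)$. Draw the neurons of group $i$ independently, with density
$$g_i=1+\frac{2a\,\mathbf u_i^\top\bar{\mathbf w}}{\nu^2t}$$
with respect to the prior. It has mean one, and it is nonnegative because $2q^2/\nu^2\le9/2$.

The symmetry $\bar{\mathbf w}\mapsto-\bar{\mathbf w}$ and the identity $\sigma(z)-\sigma(-z)=z$ give
$$\mathbb E\big[\mathbf u_i^\top\bar{\mathbf w}\;\sigma(\bar{\mathbf w}^\top\bar x)\big]=\tfrac\nu2\,\mathbf u_i^\top\bar x.$$
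So $X(x)$ has mean $\mathbf u_i^\top\bar x/t$ under the new law. By (F1) and a union bound over $\mathcal X$, the stated event has probability at least $1/2$ under that law. Finally,
$$\mathbb Eg_i^2=1+\frac{4\|\mathbf u_i\|_2^2}{\nu^2t^2}\le e^{9\|\mathbf u_i\|_2^2/t^2},$$
and (F2), applied to the product density, completes the proof. ∎

### C.2 Proof of Theorem 5.1

Set
$$t=\lceil5A^{4/3}\rceil,\qquad T=\min\{d,3t\},\qquad m=\lceil B\sqrt{2T\ell}\rceil,\qquad J=m(2d^\star+3).$$
It suffices to show $\tilde C=O(Jd_0)$.

If $d\le J$, copy the teacher and set all other parameters to zero, which fixes $O(Jd_0)$ parameters. If $A\le2BJ$, apply Theorem 3.2 with the reset word consisting of $2A$ letters $(1,1)$ followed by $A$ letters $(-1,1)$. Its length is $O(J)$.

Now assume $d>J$ and $A>2BJ$. The teacher does not overflow, so $h^\star=\operatorname{sign}f^\star$, where $f^\star$ is its exact integer output. Form a block from two copies of each teacher neuron and three constant neurons ($\mathbf w=0$, $b=1$). Give the constant neurons outgoing weights $b^\star,b^\star,1$, where $b^\star$ is the teacher's output bias. The block's increments sum to $G=2f^\star+1$, and $h^\star(x)G(x)\ge1$ for all $x$.

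Fill the last $J$ positions with $m$ blocks, and set the output bias to zero. This fixes $O(Jd_0)$ parameters. Two cases remain.

*Case $d\le J+3t$.* There are at most $T$ other neurons. By (F1), with probability at least $1/2$ all their partial sums are below $m$ in absolute value, on all of $\mathcal X$. Nothing overflows, since $m+BJ<A$. The output differs from $mG(x)$ by less than $m$, so its sign is correct.

*Case $d>J+3t$.* Apply Lemma C.2 to the $3t$ neurons preceding the blocks, read backward, with the three constant functions $A,-A,-A$. The path $\varphi$ rises to $A$ at step $t$ and falls to $-A$ at step $3t$. The lemma's event has probability at least $\frac14e^{-6A^{2/3}}$, and $A^{2/3}=O(J)$ in this case.

Omit the zero bias from the backward sums. Within the blocks, $|U_j|\le BJ<A$. After them, on the lemma's event,
$$|U_{J+j}-mG(x)-\varphi_j|<m\qquad(0\le j\le3t).$$
If $G(x)\ge1$, then $U_{J+j}>\varphi_j\ge0$ for $j\le t$, and $U_{J+t}>A$, so the first exit is at the top. If $G(x)\le-1$, then $U_{J+j}<\varphi_j\le A$ throughout, and $U_{J+3t}<-A$, so the first exit is at the bottom. By Lemma C.1 the label is $h^\star(x)$, whatever the earlier neurons do. ∎

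### C.3 Proof of Theorem 5.2(1)

Let $f$ be the student's output in exact arithmetic. We take $c_0$ sufficiently small throughout. The hypothesis gives $\log n\le c_0\Lambda$, so in particular $\Lambda$ is large.

**Step 1: Overflow is rare.** The output bias is at most $A/2$ in absolute value. So overflow requires a partial sum of the $X_j(x)$ to exceed $A/2$ in absolute value. By (F1), this happens for some $x$ with probability at most
$$2n^ke^{-A^2/(8dB^2)}\le e^{-\Lambda/(16B^2)}.$$
Otherwise, $h_\theta=\operatorname{sign}f$ on all inputs.

**Step 2: Accurate networks are rare.** In each position, pair token $2i-1$ with token $2i$. This partitions $[n]^k$ into $R=(n/2)^k$ boxes of $2^k$ inputs. For a box $I$, define
$$\psi_j(I)=\sum_{x\in I}h^\star(x)X_j(x),\qquad Z(I)=\sum_{j=1}^d\psi_j(I)=\sum_{x\in I}h^\star(x)f(x).$$
The output bias cancels because each box is balanced. If $Z(I)<0$, then $\operatorname{sign}f$ errs somewhere in $I$.

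The vectors $\psi_j$ are i.i.d. and centered, with entries bounded by $B'=2^kB$. The variance $v=\mathbb E\psi_j(I)^2$ depends only on $q$ and $k$. It is positive: with $a=b=1$ and weights $0,-1$ on each token pair of $I$, the increment is the indicator of one corner.

Two distinct boxes $I,I'$ use disjoint token pairs in some position. Swapping the two weights of $I$ in that position preserves the prior, negates $\psi_j(I)$, and fixes $\psi_j(I')$. So the entries of $\psi_j$ are uncorrelated. We take inner products and norms with respect to the uniform distribution on boxes. For $\|u\|_2\le1$, we then have
$$|\langle\psi_j,u\rangle|\le B',\qquad\mathbb E\langle\psi_j,u\rangle^2\le v/R.$$

Let $Z_-=\max\{-Z,0\}$. Both
$$\|Z_-\|_1=\max_{u\in\{-1,0\}^R}\langle Z,u\rangle\qquad\text{and}\qquad\|Z\|_2=\sup_{\|u\|_2\le1}\langle Z,u\rangle$$
are suprema as in (F3), with $W\le vd/R$ and mean at most $\sqrt{vd}$. Since $\mathbb EZ(I)^4\le4B'^4d^2$, Hölder's inequality gives
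$$\mathbb E\|Z_-\|_1=\tfrac12\mathbb E|Z(I)|\ge\frac{(\mathbb EZ(I)^2)^{3/2}}{2(\mathbb EZ(I)^4)^{1/2}}\ge\alpha\sqrt d,\qquad\alpha=\frac{v^{3/2}}{4B'^2}\le\sqrt v.$$

Apply (F3) to both suprema with $z=\alpha\sqrt d/2$. Except with probability $4\exp(-\Omega(\min\{R,\sqrt d\}))$,
$$\|Z_-\|_1\ge\alpha\sqrt d/2\qquad\text{and}\qquad\|Z\|_2\le2\sqrt{vd}.$$
By Cauchy–Schwarz, the fraction of boxes with $Z(I)<0$ is then at least $\|Z_-\|_1^2/\|Z\|_2^2\ge\alpha^2/(16v)$.

Put $\varepsilon_0=2^{-k}\alpha^2/(16v)$. Together with Step 1, this gives a constant $c_1\in(0,1/(16B^2)]$ such that
$$\mathcal P(\mathcal L_{\mathcal D}(h_\theta)<\varepsilon_0)\le5e^{-c_1\Lambda}. \tag{4}$$

**Step 3: Interpolators are much less rare.** Discard repeated training inputs, so that $N\le n^k$. For $x\in\mathcal S$, define a function of one neuron's parameters,
$$\chi_x=a\,\mathbb I[b=1]\prod_{t=1}^k\big(\mathbb I[w_{t,x_t}=0]-\mathbb I[w_{t,x_t}=-1]\big).$$
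It is centered and bounded by $q$. If $x'\ne x$, one of its centered factors involves a weight on which neither $X(x')$ nor $\chi_{x'}$ depends. Hence $\mathbb E\chi_xX(x')=\mathbb E\chi_x\chi_{x'}=0$. On the other hand,
$$\mathbb E\chi_xX(x)=\nu Q^{-k-1}\sum_{T\subseteq[k]}(-1)^{|T|}\sigma(1-|T|)=\nu Q^{-k-1}=:\beta.$$

Let $\eta=(B/\beta)\sqrt{2\log(4N)/d}$, and draw all hidden neurons independently with density
$$g=1+\eta\sum_{x\in\mathcal S}h^\star(x)\chi_x.$$
This is nonnegative, because $\eta qN=O(N\log n/\sqrt d)\le1$ for small $c_0$.

Under this law, $h^\star(x)X(x)$ has mean $\eta\beta$ for each $x\in\mathcal S$. By (F1), with probability at least $1/2$ we have $h^\star(x)\sum_jX_j(x)>0$ for all $x\in\mathcal S$. Also, $\mathbb Eg^2\le e^{\eta^2q^2N}$. We apply (F2), require a zero output bias, and subtract the probability of overflow. For a constant $C_1$, this gives
$$\hat p_{\mathcal S}\ge\frac1{4Q}e^{-d\eta^2q^2N}-e^{-c_1\Lambda}\ge e^{-C_1N\log n}-e^{-c_1\Lambda}\ge\tfrac12e^{-c_1\Lambda/2}.$$
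The last step uses $N\log n\le c_0\Lambda$.

Dividing (4) by this bound gives
$$\mathcal P_{\mathcal S}(\mathcal L_{\mathcal D}(h_\theta)<\varepsilon_0)\le10e^{-c_1\Lambda/2}\le1/4.\qquad∎$$

### C.4 Proof of Theorem 5.2(2)

Set the output bias to zero. We steer the backward sum from $0$ through the waypoints
$$\varphi^{(i)}(x)=(-1)^iA\,\frac{\tau(x)+1}{i+1/2},\qquad i=k,k-1,\dots,0.$$
These are affine in the one-hot input. Each of the $k+1$ successive differences has $kn+1$ coefficients, all bounded by $4A$.

Let $t=\lfloor c_2\min\{d,A^2/\log n\}\rfloor$. Choose the constant $c_2$ so small that
$$(k+1)t\le d\qquad\text{and}\qquad B\sqrt{2(k+1)t\ell}\le\Delta:=\frac{A}{2k+1}.$$
For $K$ large enough, the hypothesis gives $t\ge20A(kn+1)$. So Lemma C.2 applies to the last $(k+1)t$ neurons, read backward. With probability at least $\frac1{4Q}\exp(-O(nA^2/t))$, the bias is zero and the backward sum stays strictly within $\Delta$ of the piecewise linear path through the waypoints, on every input.

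Consider an input with $\tau(x)=i$. All waypoints before $\varphi^{(i)}$ have absolute value at most $A-\Delta$, whereas $(-1)^i\varphi^{(i)}(x)\ge A+\Delta$. The backward sum therefore first leaves $[-A,A)$ on the side $(-1)^i$. By Lemma C.1, the student outputs $h^\star(x)$. Hence
$$\tilde C\le\log(4Q)+O(nA^2/t)=O\big(n(A^2/d+\log n)\big).\qquad∎$$
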